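\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Vote}{Vote}

\title{Exact Uniform Convergence:\\ Rounding Makes Every ERM Replicable on Littlestone Classes}
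\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a counterpart of the fundamental theorem of statistical learning for replicability. Round the empirical loss of every hypothesis in a class $\cH$ to a grid of width $\alpha$, shifted by a single random offset. If $\cH$ has Littlestone dimension $d$, then on $n$ examples the rounded empirical loss \emph{equals} the rounded population loss for all hypotheses at once, except with probability
\[
O\bigl(\alpha^{-1}\,n^{-1/2^{d+1}}\bigr).
\]
For every $d\ge1$ this is tight up to an absolute constant, and for $d=\infty$ there is no convergence. Consequently, minimizing the rounded loss is a proper, agnostic, replicable learner under \emph{every} tie-breaking rule.

Blondal, Hatami, Lalov, and Tretiak showed that a majority vote of empirical risk minimizers returns one fixed hypothesis with a small positive probability. The dual form of our theorem shows that if the quota $1/2$ is replaced by a shared random number, then two independent votes agree on the entire domain with probability tending to one. We determine the exponent of this convergence as well. Choosing the offset from the data makes both learners differentially private or list replicable. All the upper bounds come from one lemma: under any distribution, the losses of a Littlestone class occupy a polynomially small part of the unit interval.
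\end{abstract}

\section{Introduction}

A learning algorithm is \emph{replicable} if two runs on independent samples, sharing only a random seed, are likely to return the same hypothesis~\cite{ILPS22}. It is known which binary classes over a countable domain can be learned in this way. They are the classes of finite Littlestone dimension, which are also the classes learnable online, with differential privacy, or with a bounded list of likely outputs~\cite{Lit88,BLM20,ABLMM22,GKM21,BGH23,CMY23}.

For ordinary PAC learning, the fundamental theorem does more than identify the learnable classes. It gives a statistical reason, uniform convergence, and it shows that \emph{any} empirical risk minimizer (ERM) succeeds. To our knowledge, replicability has had no such theorem. The general constructions compute Littlestone dimensions of subclasses in order to single out special hypotheses~\cite{BLM20,GGKM21,MY26}, and are made replicable by a further selection step~\cite{GKM21,BGH23}.

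A recent result of Blondal, Hatami, Lalov, and Tretiak~\cite{BHLT26} suggests that ordinary algorithms may be enough. For a class of Littlestone dimension $d$ and dual VC dimension $v^*$, they prove that the majority of $O(v^*)$ independent runs of an arbitrary proper ERM equals one fixed accurate hypothesis with probability $2^{-O(dv^*)}$. Can so simple an algorithm be replicable with probability close to one? If so, what law of large numbers is responsible?

There is a standard way to make \emph{one} empirical mean replicable: round it to a randomly shifted grid~\cite{ILPS22}. This fails only when a grid point lands near the true mean. For a whole class it looks hopeless, since there are infinitely many means and a union bound is unavailable. We show that it works, provided all the means are rounded to the \emph{same} grid, and that this property characterizes Littlestone classes.

\begin{theorem}[Summary of Theorems~\ref{thm:exact}, \ref{thm:vote} and~\ref{thm:sharp}]\label{thm:summary}
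For a nonempty class $\cH$ over a countable domain, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The Littlestone dimension $d$ of $\cH$ is finite.
\item For every grid width $\alpha$, the rounded empirical and population losses coincide on all of $\cH$ with probability tending to one, uniformly over distributions.
\item Minimizing the rounded empirical loss is a replicable agnostic PAC learner, however ties are broken.
\item For every deterministic proper ERM, a vote of independent runs with a shared random quota is a replicable PAC learner.
\end{enumerate}
For each $d\ge1$, the worst-case failure probability in (ii) on $n$ examples is $\Theta(\alpha^{-1}n^{-1/2^{d+1}})$, with absolute constants, whenever $n$ is large and $\alpha\ge n^{-1/2^{d+1}}$.
\end{theorem}

The learners in (iii) and (iv) use the Littlestone dimension only to set the sample size. The reason they work is the \emph{gap lemma} (Lemma~\ref{lem:gap}). It says that for every distribution, the real numbers within distance $\gamma$ of the loss of some hypothesis form a set of Lebesgue measure at most $12\gamma^{2^{-d}}$. A random grid is therefore likely to stay away from all the losses simultaneously. The proof is a short induction. Together with Section~\ref{sec:chosen}, it also gives a short self-contained proof of the known fact that Littlestone classes have proper agnostic private learners.

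\subsection{Applications and related work}

\paragraph{Heuristics and near-optimal models.}
Statement (ii) makes every procedure replicable that consults the data only through rounded losses of hypotheses in $\cH$ and shares its coins. This includes local search and branch-and-bound with any number of adaptive steps, whether or not they find an optimum. The computational overhead is one rounding per evaluation. Likewise, for a random level $\theta$, the whole set $\{h:\loss_D(h)\le\theta\}$ of good models, often called a Rashomon set~\cite{FRD19}, is recovered exactly from the sample.

\paragraph{Random thresholds.}
For a finite class, Bun et al.~\cite{BGH23} output the first hypothesis, in a \emph{random} order, whose empirical loss is below a random threshold. Their sample size grows with $\log|\cH|$. We allow infinite classes and arbitrary orders. Hopkins, Impagliazzo, and Ye~\cite{HIY26} compare the average of independent hypotheses with random thresholds, and obtain agreement of two runs at each fixed point, or on most of the distribution. In (iv), the two runs agree at every point at once, including points of probability zero.

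\paragraph{Privacy.}
Voting over independent batches is a form of bagging~\cite{Bre96}, and it underlies subsample-and-aggregate~\cite{NRS07} and private teacher ensembles~\cite{PAE17}. The latter spend privacy budget on each prediction. Theorem~\ref{thm:chosen} shows that, for a Littlestone class, it suffices to choose the quota privately once. The resulting classifier is then private as a function on the whole domain. The same theorem releases the entire table of rounded losses. The existence of private proper learners and private query release for these classes is due to Ghazi et al.~\cite{GGKM21}, building on~\cite{BoLM20}.

\paragraph{Stability theory.}
Over a countable domain, the pointwise closure of a Littlestone class is countable~\cite{She90}, so its losses form a countable compact set. By itself this gives no rate that is uniform over distributions. The closest quantitative statement we know is Conant's \cite[Lemma~3.4]{Con21}, which finds a gap near zero among the densities of a translation-invariant stable family in a group. Trading a factor of mass for a drop in dimension, as our induction does, is familiar from stable regularity~\cite{MS14,BHLT26}.

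\paragraph{Sample complexity.}
We do not improve the sample complexity of the best tailored learners, which is polynomial in $d$ for replicability~\cite{GKM21} and $O(d\log d)$ for privacy~\cite{MY26}. Nor do we improve the list size $2^{O(d\log d)}$ of~\cite{BHLT26}. Our sample sizes are doubly exponential in $d$, or in the dual dimension for voting. Theorems~\ref{thm:sharp} and~\ref{thm:local} show that this is the true cost of arbitrary tie-breaking and of pointwise voting.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:overview} explains the ideas. The upper bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:chosen}, and the lower bounds in Section~\ref{sec:lower}.

\subsection{AI methodology}
The results and the text of this paper were produced by an AI system. The proofs have not been refereed or machine-checked.

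\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning setting.}
The domain $\cX$ is countable, $\cH\subseteq\{\pm1\}^{\cX}$ is nonempty, and $\N=\{0,1,\dots\}$. For a distribution $D$ on $\cX\times\{\pm1\}$, put $\loss_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. For a sample $S$, $\loss_S$ is the loss under its empirical distribution. An \emph{agnostic} PAC learner attains loss at most $\inf_{h\in\cH}\loss_D(h)+\eps$ with probability $1-\delta$. A PAC learner has to do so only when the infimum is zero. A learner is \emph{proper} if its outputs lie in $\cH$. Hypotheses are always compared as functions on $\cX$.

\paragraph{Replicability and privacy.}
An algorithm $\cA$ with seed $r$ is \emph{$\rho$-replicable}~\cite{ILPS22} if, for every distribution $D$,
\[
\Pr_{S,S'\sim D^n,\ r}[\cA(S;r)\ne\cA(S';r)]\le\rho .
\]
A \emph{replicable learner} achieves this, together with the PAC guarantee, for all $\eps,\delta,\rho>0$. A learner is \emph{list replicable} with list size $L$~\cite{DPVV23,CMY23} if, with probability $1-\delta$, its output lies in a list of $L$ accurate hypotheses that does not depend on the sample. An algorithm is \emph{$(\xi,\beta)$-differentially private} if $\Pr[\cA(S)\in E]\le e^{\xi}\Pr[\cA(S')\in E]+\beta$ for all events $E$ and all samples $S,S'$ that differ in one entry.

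\paragraph{Littlestone dimension.}
Consider a complete binary tree whose internal nodes are labeled by points, with the two edges below each node labeled $\pm1$. It is \emph{shattered} by $\cH$ if the labels along each root-to-leaf path agree with some $h\in\cH$. The largest depth of a shattered tree is $\ldim(\cH)$, and $\ldim(\varnothing)=-1$. This is at least the VC dimension. The \emph{dual} dimension $\ldim^*(\cH)$ is defined by exchanging points and hypotheses. We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:dual} $\ldim^*(\cH)\le\frac32\cdot9^{\ldim(\cH)}$ \cite[Theorem~1.1]{HL26}.
\item\label{f:thresholds} If $\ldim(\cH)=\infty$, then for every $m$ there are $x_1,\dots,x_m\in\cX$ and $h_1,\dots,h_m\in\cH$ such that $h_i(x_j)=+1$ exactly when $j\le i$ \cite{Hod81,She90}.
\item\label{f:necessary} A class with a replicable PAC learner has finite Littlestone dimension. Indeed, it has a private PAC learner~\cite{GKM21,BGH23}, which forces finite dimension~\cite{ABLMM22}.
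\end{enumerate}

\paragraph{Set systems and the SOA.}
A \emph{set system} is a nonempty family $\cF$ of subsets of a countable set $\Omega$. Its Littlestone dimension is that of its indicator functions. Two systems matter here.
\begin{itemize}
\item The \emph{loss system} of $\cH$ has $\Omega=\cX\times\{\pm1\}$ and one set $\{(x,y):h(x)\ne y\}$ for each $h\in\cH$. Asking whether this set contains $(x,y)$ is the same as asking for $h(x)$, so the system has dimension $\ldim(\cH)$.
\item Let $\cB$ be a deterministic map from samples of a fixed size to $\cH$. Its \emph{vote system} has the countable range of $\cB$ as $\Omega$, and one set $\{h\in\Omega:h(x)=+1\}$ for each $x\in\cX$. It has dimension at most $\ldim^*(\cH)$.
\end{itemize}
Suppose $\ldim(\cF)\le d$. Each $\omega\in\Omega$ splits $\cF$ into the sets that contain $\omega$ and those that do not. At least one part has dimension at most $d-1$, since otherwise $\omega$ would be the root of a shattered tree of depth $d+1$. Hence there is a set $B\subseteq\Omega$, the prediction of Littlestone's standard optimal algorithm (SOA)~\cite{Lit88}, such that
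\begin{equation}\label{eq:soa}
\cF_\omega\coloneqq\{A\in\cF:\omega\in A\triangle B\}
\quad\text{satisfies}\quad \ldim(\cF_\omega)\le d-1\qquad(\omega\in\Omega).
\end{equation}

\paragraph{Uniform convergence.}
For distributions on $\Omega$, write $\|\mu-\nu\|_\cF=\sup_{A\in\cF}|\mu(A)-\nu(A)|$. Let $\mu_S$ be the empirical distribution of $S\sim\mu^n$. There is an absolute constant $C_0\ge1$ such that, if $\cF$ has VC dimension at most $d$, then
\begin{equation}\label{eq:uc}
\E\|\mu_S-\mu\|_\cF\le C_0\sqrt{\frac{d+1}{n}},
\qquad
\Pr\left[\|\mu_S-\mu\|_\cF>C_0\sqrt{\frac{d+1+\ln(1/\delta)}{n}}\right]\le\delta .
\end{equation}
The first bound is \cite[Theorem~8.3.23]{Ver18}, and the second follows from it by the bounded differences inequality.

\paragraph{Rounding.}
Fix a width $\alpha\in(0,1]$. For an \emph{offset} $u\in[0,\alpha)$, let $\lceil p\rceil_u$ be the least point of the grid $u+\alpha\Z$ that is at least $p$. The \emph{rounded table} of a distribution $\mu$ is
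\[
T_u(\mu)\coloneqq\bigl(\lceil\mu(A)\rceil_u\bigr)_{A\in\cF}.
\]
A \emph{random offset} is uniform on $[0,\alpha)$ and independent of the sample.

\section{Main results}\label{sec:results}

Throughout, $C,c,n_0$ denote positive absolute constants. A \emph{tie-breaking rule} is any function $\sigma$ that assigns to each nonempty subclass of $\cH$ one of its members.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Rounded ERM.} The seed is a random offset $u$. On a sample $S$, form the set of all $h\in\cH$ that minimize $\lceil\loss_S(h)\rceil_u$, and return the member chosen by $\sigma$.
\end{minipage}}
\end{center}

\begin{theorem}[Exact uniform convergence]\label{thm:exact}
Let $\ldim(\cH)=d<\infty$. For every distribution $D$, every $\alpha\in(0,1]$ and every $n\ge1$,
\begin{equation}\label{eq:exact}
\Pr_{S\sim D^n,\ u}\Bigl[\exists h\in\cH:\ \lceil\loss_S(h)\rceil_u\ne\lceil\loss_D(h)\rceil_u\Bigr]
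\le\frac{C}{\alpha}\,n^{-1/2^{d+1}} .
\end{equation}
In particular, for every tie-breaking rule, rounded ERM is $\rho$-replicable once $n\ge(2C/(\alpha\rho))^{2^{d+1}}$. Its empirical loss is always within $\alpha$ of the minimum.

If $\ldim(\cH)=\infty$ and $\alpha\le1/3$, then for every $n$ the supremum over $D$ of the probability in~\eqref{eq:exact} is $1$.
\end{theorem}

The second learner takes any deterministic \emph{base learner} $\cB$ that maps samples of size $m$ to $\cH$. It differs from the learner of~\cite{BHLT26} only in the quota and the number of voters.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Random-quota vote.} The seed is a uniform $\theta\in[1/3,2/3)$. Run $\cB$ on $k$ independent samples to obtain $h_1,\dots,h_k$. Return the function $\Vote_\theta$ that labels $x$ by $+1$ exactly when more than $\theta k$ of the $h_i$ do.
\end{minipage}}
\end{center}

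\begin{theorem}[Voting is replicable]\label{thm:vote}
Let $\ldim^*(\cH)=d^*<\infty$, and let $D$ be any distribution. Let $h_{D,\theta}$ label $x$ by $+1$ exactly when $\Pr_{S\sim D^m}[\cB(S)(x)=+1]>\theta$. Then
\[
\Pr\bigl[\Vote_\theta\ne h_{D,\theta}\bigr]\le 3C\,k^{-1/2^{d^*+1}} .
\]
Moreover, $\loss_D(\Vote_\theta)\le\frac3k\sum_i\loss_D(h_i)$ and $\loss_D(h_{D,\theta})\le3\,\E\loss_D(\cB(S))$ for every $\theta$.
\end{theorem}

Thus $(6C/\rho)^{2^{d^*+1}}$ calls to $\cB$ give $\rho$-replicability, regardless of the accuracy and the size of the domain. The reduction only evaluates the voters at the query point. It never tests two hypotheses for equality.

If the offset may depend on the data, the dependence on $\rho$ becomes quadratic, and other forms of stability follow.

\begin{theorem}[Offsets chosen from the data]\label{thm:chosen}
Let $\cF$ be a set system with $\ldim(\cF)\le d$, let $\alpha\in(0,1]$, and put $\gamma=(\alpha/24)^{2^d}$. Let $\xi>0$ and $\rho,\beta,\delta\in(0,1)$. There are three ways to choose an offset $u$ from $S\in\Omega^n$ for which the algorithm $S\mapsto(u,T_u(\mu_S))$ is, respectively:
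\begin{enumerate}[label=(\alph*)]
\item $\rho$-replicable, if $n\ge C(d+1)/(\gamma\rho)^2$;
\item $(\xi,\beta)$-differentially private, if $n\ge\gamma^{-1}\bigl(1+\frac2\xi\ln\frac2\beta\bigr)$;
\item deterministic, with $u$ in a fixed set of size $\lceil2\alpha/\gamma\rceil$, and such that $T_u(\mu_S)=T_u(\mu)$ with probability at least $1-\delta$ over $S\sim\mu^n$, if $n\ge C(d+1+\ln(1/\delta))/\gamma^2$.
\end{enumerate}
\end{theorem}

Rounded ERM is a function of $(u,T_u)$ for the loss system. The vote is a function of $(u,T_u)$ for the vote system, with $\alpha=1/3$ and $\theta=u+1/3$. So both learners inherit all three guarantees; for (b), note that changing one example changes at most one voter. In (c), the vote has list size at most $72^{2^{d^*}}$, independently of the accuracy. Privacy of the vote refers to the function it computes, and not to a description that reveals the voters.

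The rate in Theorem~\ref{thm:exact} is tight in all three parameters, even if one looks only at the output of rounded ERM.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $d\ge1$ there are a class $\cP_d$ with $\ldim(\cP_d)=d$ and a tie-breaking rule with the following property. For all $n\ge n_0$ and $n^{-1/2^{d+1}}\le\alpha\le1$, there is a distribution on which two runs of rounded ERM with a shared random offset disagree with probability at least $c\,\alpha^{-1}n^{-1/2^{d+1}}$.
\end{theorem}

The exponent cannot be improved by treating each hypothesis, or each query point, in its own way.

\begin{definition}\label{def:local}
A \emph{local rule} for a set system $\cF$ consists of a random seed $r$ and maps $\phi^r_A:\{0,1\}^n\to\{0,1\}$, one for each $A\in\cF$. Each map must return $0$ when at most a third of its inputs are $1$, and $1$ when at least two thirds are. On a sample $(\omega_1,\dots,\omega_n)$, the rule outputs the vector $\bigl(\phi_A^r(\one[\omega_1\in A],\dots,\one[\omega_n\in A])\bigr)_{A\in\cF}$.
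\end{definition}

For a vote system, these are all pointwise ways of combining $n$ voters that respect a two-thirds majority. For a loss system, take any scheme that reports each empirical loss with error less than $1/6$, using only the seed and the mistakes of that hypothesis. Comparing its reports with $1/2$ gives a local rule. Local rules may be tailored to the class.

\begin{theorem}[Optimality among local rules]\label{thm:local}
Let $d\ge1$ and $n\ge n_0$. Every $\rho$-replicable local rule for the loss system of $\cP_d$ has
\[
\rho\ge c\,2^{-d}\,n^{-1/2^{d+1}} .
\]
The same holds for the vote system of some proper ERM of a class with dual Littlestone dimension $d$, even if only realizable distributions are considered.
\end{theorem}

\section{Technical overview}\label{sec:overview}

\paragraph{Proofs of the upper bounds.}
Call $\{\mu(A):A\in\cF\}$ the \emph{spectrum} of $\cF$ under $\mu$. By uniform convergence, sampling moves every value in the spectrum by at most $\gamma\approx\sqrt{d/n}$. The rounded table is unchanged if the grid avoids the $\gamma$-neighborhood of the spectrum, so we need this neighborhood to be small. For thresholds it can be the whole unit interval.

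Consider singletons first. Points of mass at most $t$ contribute values in $[0,t]$, and at most $1/t$ points are heavier. The neighborhood has measure $O(t+\gamma/t)$, which is $O(\sqrt\gamma)$ at $t=\sqrt\gamma$.

In general, the SOA set $B$ takes the place of the empty set. Sets within distance $t$ of $B$ contribute one short interval. Every other set belongs to $\cF_\omega$ for at least a $t$ fraction of the points $\omega$. We can therefore bound their total contribution by $1/t$ times an \emph{average} over systems of smaller dimension, with no union bound over $\Omega$. Each unit of dimension costs one square root. The loss system then gives Theorem~\ref{thm:exact}, and the vote system gives Theorem~\ref{thm:vote}. The argument applies to every empirical distribution too, which is what privacy requires.

\paragraph{Proofs of the lower bounds.}
We make each square root real. A block of about $1/w$ points of bounded total mass can carry masses that fill $[0,w]$ at spacing $w^2$. A second block fills $[0,w^2]$ at spacing $w^4$, and so on. Taking one point from each of $d$ blocks fills an interval of length $w$ at spacing about $w^{2^d}$. Once the spacing is below $1/\sqrt n$, a grid point in this interval cuts the class at a place determined by sampling noise. For general local rules, we permute the masses in each block at random and use a second moment argument.

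\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:vote}}\label{sec:upper}

\subsection{Gap lemma}

Write $|\cdot|$ for Lebesgue measure on the line, and define the open set
\[
N_\gamma(\cF,\mu)\coloneqq\bigcup_{A\in\cF}\bigl(\mu(A)-\gamma,\ \mu(A)+\gamma\bigr).
\]

\begin{lemma}[Gap lemma]\label{lem:gap}
If $\ldim(\cF)\le d$, then for every distribution $\mu$ and every $\gamma\in(0,1]$,
\[
|N_\gamma(\cF,\mu)|\le12\,\gamma^{2^{-d}} .
\]
\end{lemma}

\begin{proof}
We induct on $d$, allowing empty families. If $d=0$, there is at most one set, and the measure is at most $2\gamma$.

Let $d\ge1$ and $t>0$. Take $B$ and $\cF_\omega$ from~\eqref{eq:soa}, and let $J=[\mu(B)-t-\gamma,\ \mu(B)+t+\gamma]$. We claim that, for every real $\theta$,
\begin{equation}\label{eq:pointwise}
\one[\theta\in N_\gamma(\cF,\mu)]\le\one[\theta\in J]+\frac1t\sum_{\omega\in\Omega}\mu(\omega)\,\one[\theta\in N_\gamma(\cF_\omega,\mu)].
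\end{equation}
Indeed, suppose $|\theta-\mu(A)|<\gamma$ for some $A\in\cF$. If $\mu(A\triangle B)\le t$, then $\theta\in J$. Otherwise, $A\in\cF_\omega$ for every $\omega\in A\triangle B$, so the sum is at least $\mu(A\triangle B)>t$.

Put $\lambda=\gamma^{2^{-d}}\ge\gamma$. By induction, $|N_\gamma(\cF_\omega,\mu)|\le12\lambda^2$ for every $\omega$. Integrating~\eqref{eq:pointwise} with $t=2\lambda$ gives
\[
|N_\gamma(\cF,\mu)|\le2t+2\gamma+\frac{12\lambda^2}{t}\le4\lambda+2\lambda+6\lambda=12\lambda. \qedhere
\]
\end{proof}

\subsection{From gaps to exact agreement}

Define the distance between the grid and the spectrum by
\[
\gap_\mu(u)\coloneqq\inf\bigl\{|\mu(A)-\theta|:A\in\cF,\ \theta\in u+\alpha\Z\bigr\}.
\]

\begin{lemma}\label{lem:distance}
Let $\ldim(\cF)\le d$, and let $\mu,\nu$ be distributions on $\Omega$.
\begin{enumerate}[label=(\roman*)]
\item $|\gap_\mu(u)-\gap_\nu(u')|\le\|\mu-\nu\|_\cF+|u-u'|$.
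\item If $\gap_\mu(u)>\|\mu-\nu\|_\cF$, then $T_u(\mu)=T_u(\nu)$.
\item For a random offset and every $\gamma\ge0$, we have $\Pr_u[\gap_\mu(u)\le\gamma]\le12\gamma^{2^{-d}}/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the triangle inequality. In (ii), the closed interval between $\mu(A)$ and $\nu(A)$ contains no grid point, so its endpoints are rounded alike.

For (iii) we may assume $\gamma<1$. Let $\gamma<\gamma'\le1$. If $\gap_\mu(u)\le\gamma$, then the grid meets $N_{\gamma'}(\cF,\mu)$. The expected number of grid points in this set is $|N_{\gamma'}(\cF,\mu)|/\alpha$. Apply Lemma~\ref{lem:gap} and let $\gamma'$ decrease to $\gamma$.
\end{proof}

A good offset in (iii) works for all $\nu$ near $\mu$ at once. The table thus also survives small distribution shifts, and small corruptions chosen by an adversary who knows the seed.

\begin{lemma}\label{lem:table}
If $\ldim(\cF)\le d$, then for every $\mu$,
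\[
\Pr_{S\sim\mu^n,\ u}[T_u(\mu_S)\ne T_u(\mu)]\le\frac{24C_0}{\alpha}\,n^{-1/2^{d+1}} .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\|\mu_S-\mu\|_\cF$, which is independent of $u$. By parts (ii) and (iii) of Lemma~\ref{lem:distance}, the probability given $S$ is at most $12\Delta^{2^{-d}}/\alpha$. Jensen's inequality and~\eqref{eq:uc} give
\[
\E\,\Delta^{2^{-d}}\le\Bigl(C_0\sqrt{(d+1)/n}\Bigr)^{2^{-d}}\le2C_0\,n^{-1/2^{d+1}},
\]
since $C_0\ge1$ and $(d+1)^{1/2^{d+1}}\le2$.
\end{proof}

\subsection{Finishing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Inequality~\eqref{eq:exact} is Lemma~\ref{lem:table} for the loss system. Rounded ERM depends on $S$ only through the rounded table, so two runs agree whenever both tables equal the population table. Rounding is monotone and increases each value by less than $\alpha$, which gives the bound on the empirical loss.

Now let $\ldim(\cH)=\infty$ and $\alpha\le1/3$. Take $m\ge3$ and the points and hypotheses of~\ref{f:thresholds}. Let $D$ be uniform on the examples $(x_j,-1)$, so that $\loss_D(h_i)=i/m$. For each offset there is a grid point $\theta\in[1/3,2/3)$. With $i=\lfloor\theta m\rfloor$ we have $\loss_D(h_i)\le\theta<\loss_D(h_{i+1})$, so these two losses are rounded differently. The two empirical losses are equal unless $x_{i+1}$ is sampled. Hence the probability in~\eqref{eq:exact} is at least $1-n/m$, and $m$ is arbitrary.
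\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Let $\mu$ be the distribution of $\cB(S)$. The voters form a sample of size $k$ from $\mu$. Use the vote system with $\alpha=1/3$ and $u=\theta-1/3$. Since $\theta$ is a grid point, $p>\theta$ holds exactly when $\lceil p\rceil_u>\theta$. Thus $\Vote_\theta=h_{D,\theta}$ whenever the empirical and population tables agree, and Lemma~\ref{lem:table} gives the first claim.

If $\Vote_\theta$ errs on an example, then at least a third of the voters err on it. If $h_{D,\theta}$ errs on it, then a hypothesis drawn from $\mu$ errs on it with probability at least $1/3$. Averaging over $D$ gives the two loss bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}]
Theorem~\ref{thm:exact} shows that (i) and (ii) are equivalent. Assume (i). The excess loss of rounded ERM is at most $\alpha+2\sup_h|\loss_S(h)-\loss_D(h)|$, so taking $\alpha=\eps/2$ and using~\eqref{eq:uc} gives (iii). For (iv), the dual dimension is finite by~\ref{f:dual}. Choose $k$ by Theorem~\ref{thm:vote}. Then choose $m$ so that, on realizable distributions, the ERM has loss at most $\eps/3$ with probability $1-\delta/k$. Each of (iii) and (iv) implies (i) by~\ref{f:necessary}.

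The lower bound on the rate follows from Theorem~\ref{thm:sharp}, proved below. If two runs disagree, then at least one of their tables differs from the population table.
\end{proof}

\section{Proof of Theorem~\ref{thm:chosen}}\label{sec:chosen}

By Lemma~\ref{lem:distance}(iii) and the choice of $\gamma$, every distribution $\nu$, empirical or not, satisfies
\begin{equation}\label{eq:half}
\Pr_u[\gap_\nu(u)>\gamma]\ge\tfrac12 .
\end{equation}
Write $\gap_S$ for $\gap_{\mu_S}$, and let $\Delta=\|\mu_S-\mu\|_\cF$.

\paragraph{(a) Replicability.}
The seed is a sequence of independent pairs $(u_i,\tau_i)$, each uniform on $[0,\alpha)\times[0,\gamma]$. Choose the first $u_i$ with $\gap_S(u_i)>\tau_i$. Let $i^*$ be the index that the same rule selects when $\mu$ replaces $\mu_S$. By~\eqref{eq:half}, both indices are almost surely finite and $\E\,i^*\le2$.

Fix $S$. Call $i$ \emph{bad} if $|\gap_\mu(u_i)-\tau_i|\le\Delta$ or $\tau_i\le\Delta$. Each index is bad with probability at most $3\Delta/\gamma$. The event $i\le i^*$ depends only on the earlier pairs, so some $i\le i^*$ is bad with probability at most $(3\Delta/\gamma)\,\E\,i^*\le6\Delta/\gamma$.

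If no such index is bad, the algorithm selects $i^*$ by Lemma~\ref{lem:distance}(i). Also $\gap_\mu(u_{i^*})>\tau_{i^*}>\Delta$, so its output is $(u_{i^*},T_{u_{i^*}}(\mu))$. Two runs therefore disagree with probability at most $12\,\E\Delta/\gamma$, and~\eqref{eq:uc} finishes the proof.

\paragraph{(b) Privacy.}
We use the exponential mechanism~\cite{MT07}, scoring an offset by its distance to instability in the spirit of~\cite{DL09}. Draw $u\in[0,\alpha)$ from the distribution $Q_S$ with density proportional to $\exp(\xi n\gap_S(u)/2)$.

Let $S'$ differ from $S$ in one entry, so that $\|\mu_S-\mu_{S'}\|_\cF\le1/n$. By Lemma~\ref{lem:distance}(i), the unnormalized density and its integral each change by a factor of at most $e^{\xi/2}$. Thus $Q_S\le e^\xi Q_{S'}$. By~\eqref{eq:half} and the assumption on $n$,
\[
Q_S\{u:\gap_S(u)\le1/n\}\le\frac{\alpha\,e^{\xi/2}}{(\alpha/2)\,e^{\xi n\gamma/2}}\le\beta .
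\]
For all other $u$, Lemma~\ref{lem:distance}(ii) gives $T_u(\mu_S)=T_u(\mu_{S'})$. Hence, for every event $E$,
\[
Q_S\{u:(u,T_u(\mu_S))\in E\}
\le\beta+Q_S\{u:(u,T_u(\mu_{S'}))\in E\}
\le\beta+e^\xi Q_{S'}\{u:(u,T_u(\mu_{S'}))\in E\}.
\]

\paragraph{(c) Lists.}
Let $U$ consist of the multiples of $\gamma/2$ in $[0,\alpha)$. Choose the least $u\in U$ that maximizes $\gap_S(u)$. Every offset is within $\gamma/2$ of $U$, so~\eqref{eq:half} and Lemma~\ref{lem:distance}(i) give $\gap_S(u)>\gamma/2$. By~\eqref{eq:uc}, $\Delta\le\gamma/2$ with probability at least $1-\delta$. In that case $T_u(\mu_S)=T_u(\mu)$ by Lemma~\ref{lem:distance}(ii). \qed

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:local}}\label{sec:lower}

\subsection{A class with a dense spectrum}

The domain of $\cP_d$ consists of a point $z$ and the pairs $(j,s)\in[d]\times\N$. For each $i=(i_1,\dots,i_d)\in\N^d$, the class contains the hypothesis $h_i$ that is $+1$ exactly on $(1,i_1),\dots,(d,i_d)$. It shatters the set $\{(j,0):j\in[d]\}$. On the other hand, the all-plus path of a shattered tree visits distinct points, all of them positive for one hypothesis. Hence $\ldim(\cP_d)=d$.

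We use only the examples $z_0=(z,+1)$, $z_1=(z,-1)$ and $((j,s),-1)$. We call the last kind \emph{block examples} and abbreviate them to $(j,s)$. Let $\Omega_0$ be the set of all these examples. Within $\Omega_0$, the hypothesis $h_i$ errs exactly on
\[
A_i=\{z_0,(1,i_1),\dots,(d,i_d)\}.
\]

Let $K\ge8$ be an absolute constant, to be fixed in the proof of Theorem~\ref{thm:sharp}. Given $n$, put
\[
q=\bigl\lceil Kn^{1/2^{d+1}}\bigr\rceil,\qquad
g_j=2^{-j-3}q^{-2^j}\quad(0\le j\le d),\qquad
b_j=\frac{g_{j-1}}{g_j}=2q^{2^{j-1}}\quad(1\le j\le d).
\]
Write $w=g_0$ and $g=g_d$. Then
\begin{equation}\label{eq:parameters}
\frac{n^{-1/2^{d+1}}}{16K}\le w\le\frac{n^{-1/2^{d+1}}}{8K},
\qquad g\le\frac1{K\sqrt n}.
\end{equation}
Let $I=\prod_{j=1}^d\{0,\dots,b_j-1\}$, and let $M=w/g\ge4$ be its size. For $i\in I$ set $\val(i)=\sum_ji_jg_j$. This is a mixed-radix expansion, so $\val$ is an increasing bijection from $I$, ordered lexicographically, to $\{0,g,\dots,w-g\}$.

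Take $a\in[1/4,3/4]$ and permutations $\pi_j$ of $\{0,\dots,b_j-1\}$, and let $\pi=(\pi_1,\dots,\pi_d)$ act on $I$ coordinatewise. Define $\mu_{a,\pi}$ by giving mass $a$ to $z_0$, mass $\pi_j(s)g_j$ to $(j,s)$ for $s<b_j$, and all remaining mass to $z_1$. This is a distribution, because the block examples have total mass at most
\[
\sum_{j=1}^d\frac{b_j^2g_j}{2}=\sum_{j=1}^d2^{-j-2}\le\frac14 .
\]
By construction,
\begin{equation}\label{eq:spectrum}
\mu_{a,\pi}(A_i)=a+\val(\pi(i))\qquad(i\in I).
\end{equation}

\subsection{Lexicographic tie-breaking}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\sigma$ choose the hypothesis with the lexicographically first index. Let $D=\mu_{1/4,\pi}$ with $\pi_j(s)=b_j-1-s$. Examples $(j,s)$ with $s\ge b_j-1$ have mass zero. Lowering a coordinate $i_j\ge b_j$ to $b_j-1$ thus preserves the empirical loss almost surely, and so the output has its index in $I$.

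List the hypotheses indexed by $I$ as $f_0,\dots,f_{M-1}$, with $\loss_D(f_\ell)=1/4+\ell g$. The rule $\sigma$ prefers larger $\ell$. The hypothesis $f_0$ almost surely errs only on $z_0$, so it minimizes the empirical loss.

Since $w\le\alpha$, with probability $w/(4\alpha)$ the grid contains a point
\[
\theta\in\bigl[\tfrac14+\tfrac w4,\ \tfrac14+\tfrac w2\bigr].
\]
Fix such an offset. We show that no hypothesis is then returned with probability greater than $1/2$.

Let $G$ be the event that the empirical losses of $f_0$ and $f_{M-1}$ both differ from their population losses by less than $w/4$. Chebyshev's inequality gives $\Pr[G^c]\le8/(nw^2)$. On $G$, using $w\le\alpha$ and $g\le w/4$, we have
\[
\theta-\alpha<\loss_S(f_0)<\theta<\loss_S(f_{M-1}).
\]
So the least rounded loss is $\theta$, and the output is $f_\ell$ for the largest $\ell$ with $\loss_S(f_\ell)\le\theta$. In particular, $\ell\le M-2$ and
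\begin{equation}\label{eq:cut}
\loss_S(f_\ell)\le\theta<\loss_S(f_{\ell+1}).
\end{equation}

Fix $\ell\le M-2$. Let $Z$ count the occurrences of $z_0$ in $S$, and let $Y_\ell$ count the block examples in $S$ on which $f_\ell$ errs. Then~\eqref{eq:cut} says that
\[
n\theta-Y_{\ell+1}<Z\le n\theta-Y_\ell,
\]
which allows at most $|Y_{\ell+1}-Y_\ell|$ values of $Z$. Condition on the positions and values of the block examples, and let $n'$ be the number of other positions. Now $Z$ is binomial with $n'$ trials and success probability in $[1/4,1/3]$. If $n'\ge n/2$, each of its values has probability at most $C_1/\sqrt n$, for an absolute constant $C_1$. By Chebyshev's inequality, $\Pr[n'<n/2]\le4/n$.

The difference $Y_{\ell+1}-Y_\ell$ is a sum of $n$ independent variables, each with mean $g$ and second moment at most $2w$. Hence $\E|Y_{\ell+1}-Y_\ell|\le ng+\sqrt{2wn}$. Altogether, any given hypothesis is returned with probability at most
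\[
\frac8{nw^2}+\frac4n+C_1\bigl(g\sqrt n+\sqrt{2w}\bigr)
\le\frac{2048K^2}{\sqrt n}+\frac4n+C_1\Bigl(\frac1K+\frac1{2\sqrt K}\Bigr),
\]
where we used~\eqref{eq:parameters} and $d\ge1$. Fix $K$ so that the last term is at most $1/4$, and then $n_0$ so that the total is at most $1/2$.

For each such offset, two independent runs disagree with probability at least $1/2$. The overall probability of disagreement is at least $w/(8\alpha)\ge n^{-1/2^{d+1}}/(128K\alpha)$.
\end{proof}

\subsection{Local rules}

\begin{lemma}\label{lem:hit}
Let $R\subseteq I$, and let $\tau:R\to I$ be any map. If $\pi_1,\dots,\pi_d$ are independent uniform permutations, then
\[
\Pr[\exists i\in R:\ \pi(i)=\tau(i)]\ge2^{-d}\,|R|/M .
\]
\end{lemma}

\begin{proof}
We may assume $R\ne\varnothing$. Let $W$ count the $i\in R$ with $\pi(i)=\tau(i)$, so that $\E W=|R|/M$. Fix $i\in R$ and condition on $\pi(i)=\tau(i)$. For $J\subseteq[d]$, exactly $\prod_{j\in J}(b_j-1)$ indices $i'\in I$ differ from $i$ precisely in the coordinates $J$. For each of them, $\pi(i')$ is uniform on a set of that same size. These indices therefore contribute at most $1$ to the conditional expectation of $W$. Summing over $J$ and then over $i$ gives $\E W^2\le2^d\,\E W$. Finally, $\Pr[W>0]\ge(\E W)^2/\E W^2$.
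\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix the seed $r$. For $i\in I$, let $\psi_i(p)$ be the probability that the map assigned to $h_i$ returns $1$ on $n$ independent bits of mean $p$. This is a polynomial in $p$. For $n>450$, Chebyshev's inequality and Definition~\ref{def:local} give $\psi_i(0.3)<1/2<\psi_i(0.7)$. Choose $p_i\in[0.3,0.7]$ with $\psi_i(p_i)=1/2$.

The derivative $\psi_i'(p)$ is the covariance of the output with the number of ones, divided by $p(1-p)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:derivative}
|\psi_i'(p)|\le\frac12\sqrt{\frac n{p(1-p)}}\le2\sqrt n\qquad(1/4\le p\le3/4).
\end{equation}

Draw $a$ uniformly from $[1/4,3/4]$, and draw $\pi$ uniformly and independently. Let $R=\{i\in I:a\le p_i<a+w\}$. Since $w\le1/64$, each $i$ lies in $R$ with probability $2w$. For $i\in R$, define $\tau(i)\in I$ by
\[
p_i-g<a+\val(\tau(i))\le p_i .
\]
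By Lemma~\ref{lem:hit}, with probability at least $2^{-d}\cdot2w$ over $(a,\pi)$, some $i\in R$ has $\pi(i)=\tau(i)$. For this $i$, equations \eqref{eq:spectrum}, \eqref{eq:derivative} and~\eqref{eq:parameters} give
\[
\bigl|\psi_i(\mu_{a,\pi}(A_i))-\tfrac12\bigr|\le2g\sqrt n\le\tfrac14 .
\]
Two independent samples from $\mu_{a,\pi}$ then produce different bits in coordinate $i$ with probability at least $3/8$.

So for every seed, the probability of disagreement, averaged over $(a,\pi)$, is at least $\frac34\,2^{-d}w$. Averaging over the seed, some fixed $(a,\pi)$ attains this bound. By~\eqref{eq:parameters}, this proves the first claim.

For voting, take the domain $\N^d\sqcup\Omega_0$. For $\omega\in\Omega_0$, let $h^\omega$ be $+1$ exactly on those $i\in\N^d$ with $\omega\in A_i$. These hypotheses are distinct, and the dual class is the system $\{A_i:i\in\N^d\}\cup\{\varnothing\}$. Its dimension is at least $d$. A shattered tree rooted at $z_0$ has depth at most $1$, and none is rooted at $z_1$. If the root is a block example, the sets containing it have $d-1$ free coordinates, so the depth is at most $d$. The dual dimension is therefore $d$.

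Consider samples of points of $\Omega_0$ labeled $-1$. Every hypothesis is consistent with them, so there is a proper ERM that returns $h^\omega$ when the first point is $\omega$. If the points are drawn from $\mu_{a,\pi}$, the distribution is realizable and the voters are independent draws from $\mu_{a,\pi}$. The preceding argument applies without change.
\end{proof}

\begin{thebibliography}{ABLMM22}

\bibitem[ABLMM22]{ABLMM22} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{J. ACM}, 69(4), 2022.

\bibitem[BHLT26]{BHLT26} A.~Blondal, P.~Hatami, C.~Lalov, and S.~Tretiak. Near-optimal list replicability from Littlestone dimension. arXiv preprint, October 2026.

\bibitem[BoLM20]{BoLM20} O.~Bousquet, R.~Livni, and S.~Moran. Synthetic data generators: sequential and private. In \emph{NeurIPS}, 2020.

\bibitem[Bre96]{Bre96} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24:123--140, 1996.

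\bibitem[BGH+23]{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[BLM20]{BLM20} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

\bibitem[CMY23]{CMY23} Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[Con21]{Con21} G.~Conant. Quantitative structure of stable sets in arbitrary finite groups. \emph{Proc. Amer. Math. Soc.}, 149, 2021. arXiv:2004.02819.

\bibitem[DPVV23]{DPVV23} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[DL09]{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.

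\bibitem[FRD19]{FRD19} A.~Fisher, C.~Rudin, and F.~Dominici. All models are wrong, but many are useful. \emph{J. Mach. Learn. Res.}, 20(177), 2019.

\bibitem[GGKM21]{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem[GKM21]{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.

\bibitem[HL26]{HL26} P.~Hatami and C.~Lalov. Littlestone dimension and its dual. arXiv:2611.26721, 2026.

\bibitem[Hod81]{Hod81} W.~Hodges. Encoding orders and trees in binary relations. \emph{Mathematika}, 28(1):67--71, 1981.

\bibitem[HIY26]{HIY26} M.~Hopkins, R.~Impagliazzo, and C.~Ye. Approximate replicability in learning. arXiv:2510.20200, 2026.

\bibitem[ILPS22]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

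\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[MS14]{MS14} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.}, 366(3):1551--1585, 2014.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[MY26]{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[NRS07]{NRS07} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem[PAE+17]{PAE17} N.~Papernot, M.~Abadi, \'U.~Erlingsson, I.~Goodfellow, and K.~Talwar. Semi-supervised knowledge transfer for deep learning from private training data. In \emph{ICLR}, 2017.

\bibitem[She90]{She90} S.~Shelah. \emph{Classification Theory and the Number of Non-Isomorphic Models}. North-Holland, second edition, 1990.

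\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
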